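\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\tr}{^{\sf T}}
\newcommand{\C}[1]{\mathcal{#1}}
\newcommand{\nn}{\mathsf{n}}
\DeclareMathOperator{\osc}{osc}

\title{Root-Exponential $hp$ Approximation of Chattering Extremals\\
of Analytic Control Problems under Legendre or Kelley Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimal control can have infinitely many junctions even when the data are polynomial, and then no finite mesh fits it. For real analytic data, we show that an extremal is nevertheless within $\epsilon$ in $L^1$ of a function made of $O(\log^\kappa(1/\epsilon))$ uniformly analytic pieces, with $\kappa$ depending on the extremal, in two cases. In the first, the control is continuous, there are mixed and state constraints of arbitrary orders, and the linear independence and strengthened Legendre conditions hold. In the second, the control enters affinely and lies in a product of polytopes, certain Lie brackets commute and are independent, and the strengthened Kelley condition holds. Neither finitely many junctions nor strict complementarity is assumed. On meshes that depend on the solution, Radau $hp$ collocation with $M$ points then has error at most $\exp(-M^\gamma)$ for some $\gamma>0$. We prove this in the first case under a second-order sufficient condition with initially inactive state constraints, and in the second case for a class of linear-convex problems that contains Fuller's problem. In that class $\gamma>1/2$ is impossible in general when all mesh intervals have the same degree.
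\end{abstract}

\section{Introduction}\label{intro}
We study the accuracy of $hp$ methods for the control problem
\begin{equation}\label{P}
\left.\begin{array}{cl}
\mbox{minimize}&C(x(1))\\
\mbox{subject to}&\dot x(t)=f(x(t),u(t)),\quad g_j(x(t),u(t))\le0,\quad t\in[0,1],\\
&x(0)=x_0,
\end{array}\right\}
\end{equation}
where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and each of the finitely many constraints may involve the state, the control, or both. A running cost or explicit time dependence is included by adding a state.

The discretization is the Radau scheme analyzed by Hager, Hou, Mohapatra, Rao, and Wang \cite{HHMRW}. Given a mesh $0=t_0<\dots<t_K=1$, let $E_k=(t_{k-1},t_k]$ and $h_k=|E_k|$. Let $t_{k1}<\dots<t_{kN}=t_k$ be the Radau points of $E_k$ and $\omega_{ki}>0$ their weights. The quadrature is exact on $\C P_{2N-2}$, the polynomials of degree at most $2N-2$. The discrete problem is
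\begin{equation}\label{D}
\left.\begin{array}{cl}
\mbox{minimize}&C(x_h(1))\\
\mbox{subject to}&\dot x_h(t_{ki})=f(x_h(t_{ki}),U_{ki}),\quad g_j(x_h(t_{ki}),U_{ki})\le0,\\
&x_h(0)=x_0,\quad x_h\mbox{ continuous},\quad x_h|_{E_k}\in\C P_N^n .
\end{array}\right\}
\end{equation}

The bound in \cite{HHMRW} applies to control constraints, and it gives exponential convergence when the solution is analytic on each closed mesh interval. The last experiment there has a state constraint and mesh points at the two junctions. Its authors use it to ask whether a careful choice of mesh also gives exponential convergence under state constraints.

In general this question meets an obstruction that has nothing to do with the stability of the scheme: there may be no mesh on which the solution is piecewise smooth. A third-order state constraint can be reached through infinitely many touch points \cite{Robbins}, and a second-order singular arc through infinitely many switches \cite{Fuller,ZB}. When the control lies in a triangle, the switching can even be chaotic \cite{ZLH}. Known error estimates under state constraints, such as \cite{DH,BF}, have algebraic rates. The shooting theory of \cite{BH} and the geometrically convergent method of Tr\'elat and Mortari \cite{TM} assume finitely many junctions. For chattering controls, Zelikin and Borisov \cite{ZB} construct the synthesis near second-order singular arcs, and \cite{CGPT} studies approximation by controls of bounded variation. Boarotto and Sigalotti \cite{BS} bound the depth to which switching times can accumulate in generic single-input time-optimal problems, but not the speed of accumulation. An $hp$ estimate needs a count of the arcs that are visible at accuracy $\epsilon$. We prove such a count and derive convergence rates for (\ref{D}) from it.

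\medskip\noindent{\bf Smoothness.}
The pair $(x^*,u^*)$ is feasible for (\ref{P}) and $u^*$ is bounded. The functions $f$ and $g_j$ are real analytic near the closure of the range of $(x^*,u^*)$, and $C$ is real analytic near $x^*(1)$.
\medskip

Put $g_j^{(0)}=g_j$ and $g_j^{(i+1)}=(\nabla_xg_j^{(i)})f$. The order $q_j\ge0$ of a constraint is the first $i$ for which $g_j^{(i)}$ depends on $u$; we assume it is finite. Let $H=\lambda\tr f+\sum_{q_j=0}\mu_jg_j$. We call $(x^*,u^*)$ an \emph{extremal} if
\begin{equation}\label{pmp}
-d\lambda^*=\nabla_xH\,dt+\sum_{q_j\ge1}\nabla g_j\,d\eta_j,\qquad
\lambda^*(1)=\nabla C(x^*(1)),\qquad\nabla_uH=0\mbox{ a.e.}
\end{equation}
Here $\lambda^*$ and $\eta_j$ are right continuous, $\eta_j$ is nondecreasing with $\int g_j\,d\eta_j=0$, and $\mu_j\ge0$ is bounded with $\mu_jg_j=0$. Unless stated otherwise, functions are evaluated along the extremal.

Our first class, the \emph{regular} extremals, is defined by the usual conditions of the theory of state constraints \cite{BH}.
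\begin{itemize}
\item[(R1)] $u^*$ is continuous, and at each $t$ the gradients $\nabla_ug_j^{(q_j)}$ of the active constraints are linearly independent.
\item[(R2)] For some $\alpha>0$, $\nabla^2_{uu}H\ge\alpha I$ almost everywhere.
\end{itemize}

In the second class, the \emph{affine} extremals, $f=f_0(x)+\sum_ju_jf_j(x)$ and the only constraint is $u\in\C U=\prod_lP_l$, a product of compact polytopes. Then (\ref{pmp}) says that $u^*(t)$ minimizes $\lambda^*(t)\tr f(x^*(t),\cdot)$ over $\C U$. Let $[F,G]=(\nabla G)F-(\nabla F)G$, $f_{j0}=f_j$, and $f_{j,i+1}=[f_0,f_{ji}]$. In this class $q_j$ denotes the order of the $j$th control, and $j\in l$ means that $u_j$ is a coordinate of $P_l$.
\begin{itemize}
\item[(S1)] There are integers $q_j\ge1$, with a common value $q_l$ in each factor $P_l$, such that the fields $f_{ji}$, $1\le j\le m$, $0\le i<q_j$, commute and are linearly independent along $x^*$.
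\item[(S2)] For each $t$, the matrix $\C K_{jk}(t)=\lambda^*(t)\tr[f_{j,q_j-1},[f_{k,q_k-1},f_0]]$ is positive definite on
\[
V(t)=\Big\{b\in\mathbb R^m:\ \sum_{j\in l}b_j\,\lambda^*(t)\tr f_{ji}=0\mbox{ for all $l$ and }0\le i\le q_l\Big\}.
\]
\end{itemize}
A box of controls may have arbitrary orders, and an arbitrary polytope is allowed when the orders agree. For one input, (S2) is the strengthened Kelley condition for intrinsic order $q$. It is required only where the switching function and its first $q$ derivatives vanish.

We call a bounded function $w$ on a bounded interval \emph{tame} if there are $c,\kappa,\rho>0$ with the following property. For each $\epsilon\in(0,1/2)$ the interval can be cut into at most $c\log^\kappa(1/\epsilon)$ intervals $J$ such that
\[
\|w-\bar w_J\|_{L^1(J)}\le\epsilon ,
\]
where $\bar w_J$ is holomorphic and bounded by $c$ in the complex $\rho$-neighborhood of $J$, and real on $J$. Let $w^*=(x^*,u^*,\lambda^*,\mu,\eta)$ in the regular case and $w^*=(x^*,u^*,\lambda^*)$ in the affine case.

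\begin{theorem}\label{T1}
If an extremal satisfies Smoothness and either {\rm(R1)--(R2)} or {\rm(S1)--(S2)}, then $w^*$ is tame.
\end{theorem}

The proof is local in time and does not use the boundary conditions. To pass to the discrete problem in the regular case, we add a second-order condition. For $u\in L^2$, let $x$ solve $\dot x=(\nabla_xf)x+(\nabla_uf)u$, $x(0)=0$, and put
\[
\C Q(x,u)=\nabla^2C[x(1)]^2+\int_0^1\nabla^2_{(x,u)}H[(x,u)]^2dt+\sum_{q_j\ge1}\int\nabla^2g_j[x]^2d\eta_j .
\]
\begin{itemize}
\item[(R3)] The constraints with $q_j\ge1$ are inactive at $t=0$. Moreover, $\C Q(x,u)>0$ whenever $u\ne0$ and each $\nabla g_j\cdot(x,u)$ vanishes almost everywhere with respect to its multiplier $\mu_jdt$ or $d\eta_j$.
\end{itemize}

\begin{theorem}\label{T2}
Let an extremal satisfy Smoothness and {\rm(R1)--(R3)}. There is $\gamma>0$ such that, for every sufficiently large $M$, there are a mesh and a degree with $KN\le M$ for which $(\ref{D})$ has a local minimizer satisfying
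\[
\|x_h-x^*\|_\infty+\max_{k,i}|U_{ki}-u^*(t_{ki})|\le\exp(-M^\gamma).
\]
\end{theorem}

In the affine case we analyze the discretization of the convex problem
\begin{equation}\label{L}
\mbox{minimize }C(x(1))+\int_0^1\big(\ell(Tx)+\ell_0\tr x\big)dt,\qquad
\dot x=Ax+Bu,\quad x(0)=x_0,\quad u\in\C U .
\end{equation}
Here $A$, $B$, $T$, and $\ell_0$ are constant, $C$ is convex and analytic, and $\ell$ is analytic with positive definite Hessian. Let $B_j$ be the $j$th column of $B$, and let $q_j$ be the least integer with $TA^{q_j-1}B_j\ne0$. We write $\C IU$ for the piecewise polynomial of degree $N-1$ that interpolates nodal values $U_{ki}$.

\begin{theorem}\label{T3}
In $(\ref{L})$, suppose that the $q_j$ are finite and agree within each factor of $\C U$, and that the vectors $TA^{q_j-1}B_j$ are linearly independent. Let $(x^*,u^*)$ be the solution. There is $\gamma>0$ such that, for every sufficiently large $M$, there are a mesh and a degree with $KN\le M$ for which the Radau discretization has a minimizer, and every minimizer satisfies
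\[
\|x_h-x^*\|_\infty+\|\C IU-u^*\|_{L^1}\le\exp(-M^\gamma).
\]
\end{theorem}

As in the $hp$ theory of Gui and Babu\v ska \cite{GB}, the meshes are built from the exact solution; we give no algorithm for finding them. Any $\gamma<1/(\kappa+1)$ is admissible, but $\kappa$ depends on the extremal. We do not estimate the discrete multipliers.

Theorem~\ref{T1} rests on the following mechanism. Where every relevant switching function has many zeros, a Poincar\'e inequality holds, and the distance to a single analytic arc decays geometrically in the \emph{number} of zeros, however they are spaced. Where some switching function has no zeros, the system simplifies and we use induction. The decay is obtained by Widman's hole-filling device \cite{Widman}. The use of a Noetherian chain of Lie derivatives follows Sussmann's bound on the switchings of piecewise analytic fields \cite{Sussmann}.

Section~\ref{abstract} introduces a normal form, and Section~\ref{decay} proves that its solutions are tame. Section~\ref{reduction} brings both classes of extremals to this form. Section~\ref{residual} constructs the mesh and bounds the residual. Theorems~\ref{T2} and~\ref{T3} are proved in Sections~\ref{regular} and~\ref{affine}, and Section~\ref{examples} gives examples and a lower bound.

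\medskip\noindent{\bf Notation.}
We write $\|\cdot\|_J$ for the norm of $L^2(J)$ and omit $J=(0,1)$. For nodal values, $\|b\|_\omega^2=\sum_{k,i}\omega_{ki}|b_{ki}|^2$. We put $G^-=\max\{-G,0\}$. The letters $c$ and $\alpha$ denote positive constants that may change from line to line. They are independent of $\epsilon$, of the subintervals considered, and of the discretization.

\section{Abstract setting}\label{abstract}
Let $I_0$ be an open interval of length $\tau\le1$ with an endpoint $t_*$. Values at $t_*$ are one-sided limits. We are given a vector function $\xi\in C^1(\bar I_0)$ and finitely many scalar functions $y_j\in C^{q_j}(\bar I_0)$, $q_j\ge0$. Write
\[
Y=(y_j^{(i)})_{i<q_j},\qquad v=(y_j^{(q_j)})_j,\qquad z=(Y,v).
\]
These functions satisfy
\begin{equation}\label{NF}
\dot\xi=Z(z,\xi),\qquad p_{jq_j}=a_{jq_j}(z,\xi),\qquad
p_{ji}=a_{ji}(z,\xi)-\dot p_{j,i+1}\quad(0\le i<q_j).
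\end{equation}
Here $p_{j0}$ is a measure, identified with its density when it has one. The other $p_{ji}$ are right continuous and of bounded variation. The functions $Z$ and $a_{ji}$ are analytic near $(z(t_*),\xi(t_*))$. We assume the following.
\begin{itemize}
\item[(C1)] The matrix $(\partial a_{jq_j}/\partial v_k)$ is symmetric and positive definite at that point.
\item[(C2)] The indices are divided into groups $l$, each with a common order $q_l$ and subvectors $y_l$, $v_l$, $p_{li}$. Each group is of one of two kinds:
\begin{itemize}
\item[(a)] a single index, with $y_j\ge0$, $p_{j0}\ge0$, and $y_jp_{j0}=0$;
\item[(b)] $q_l\ge1$, and $p_{l0}(t)$ minimizes $b\cdot y_l(t)$ over $b$ in a compact polytope $P_l$, for almost every $t$.
\end{itemize}
\end{itemize}
Let $O$ be the set of indices of order zero. For a group of kind (a) and positive order, put $P_l=[0,\infty)$. The \emph{switching functions} are the $y_j$ of these groups, together with $(b-b')\cdot y_l$ for distinct vertices $b,b'$ of each polytope.

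\begin{proposition}\label{prop}
If $(\ref{NF})$, {\rm(C1)}, and {\rm(C2)} hold, then $(z,\xi,(p_{ji})_{i\ge1})$ is tame on $I_0$, provided that $\tau$ is sufficiently small.
\end{proposition}

We now set up the proof. We decrease $\tau$ finitely many times, and the constants $c$ and $\alpha$ remain valid when we do so.

\subsection{Reduced systems}\label{reduced}
Suppose that, for certain indices $j$, $p_{j0}$ equals a fixed constant on an open interval $I\subset I_0$. By (C1), the equations $p_{jq_j}=a_{jq_j}$ can be solved analytically for the corresponding $v_j$. For these $j$, append $y_j^{(i)}$, $i<q_j$, and $p_{ji}$, $i\ge1$, to $\xi$. On $I$ we obtain a system of the form (\ref{NF}) with fewer indices. Condition (C1) persists because the new matrix is a Schur complement of the old one.

First eliminate in this way all $j\in O$ with $y_j(t_*)>0$, for which $p_{j0}=0$ on $I_0$. Next, suppose that a switching function has a strict sign on $I$. In case (a) we may replace $P_l$ by $\{0\}$. In case (b) one vertex is never optimal, and we may replace $P_l$ by the convex hull of the others. Whenever $P_l$ has empty interior, we rotate coordinates within the group so that its affine hull is obtained by fixing some coordinates, and we eliminate those indices.

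Repeating these steps produces finitely many \emph{reduced systems}, in which every $P_l$ has nonempty interior. Their coefficients do not depend on $I$. Their variables are defined on all of $I_0$, although their differential equations need hold only on $I$. The eliminated $v_j$ are analytic functions of the new $(z,\xi)$.

In a reduced system, each component of $y_l$ with $q_l\ge1$ is a linear combination of the switching functions of its group. If $z(t_*)\ne0$, one of these functions has a nonzero Taylor polynomial at $t_*$, and so has a strict sign on $I_0$ for small $\tau$. The system can then be reduced further. Thus it suffices to study the following situation.

\medskip\noindent\emph{A reduced system with $z(t_*)=0$ holds on an open interval $I\subset I_0$, and none of its switching functions has a strict sign on $I$.}

\subsection{Reference arcs}
Let $\C A\subset O$ be any set containing all $j\in O$ with $p_{j0}(t_*)>0$. Define an analytic function $\bar z(\xi)$, vanishing at $\xi(t_*)$, as follows. Its components $\bar v_j$, $j\in O\setminus\C A$, solve $a_{j0}(\bar z,\xi)=0$ for these $j$, and all its other components are zero. Let $\C D$ be differentiation along the field $Z(\bar z(\xi),\xi)$, and define analytic functions of $\xi$ by
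\[
\bar p_{jq_j}=a_{jq_j}(\bar z,\xi),\qquad \bar p_{ji}=a_{ji}(\bar z,\xi)-\C D\bar p_{j,i+1}.
\]
Put $e=z-\bar z(\xi)$ and $\psi_{ji}=p_{ji}-\bar p_{ji}(\xi)$. For any fixed analytic $G$, we have on $I$
\begin{gather}
\frac d{dt}G(\xi)=\C DG(\xi)+O(|e|),\label{lie}\\
\psi_{jq_j}=O(|e|),\qquad\dot\psi_{j,i+1}=-\psi_{ji}+O(|e|),\label{chain}\\
\sum_j\psi_{jq_j}(v_j-\bar v_j)\ge\alpha|e|^2-c|Y||e|.\label{mono}
\end{gather}
Equation (\ref{chain}) follows from (\ref{NF}) and (\ref{lie}), and (\ref{mono}) follows from (C1).

The \emph{guards} of $\C A$ are the following functions of $\xi$:
\begin{itemize}
\item $\bar v_j$ for $j\in O\setminus\C A$, and $\bar p_{j0}$ for $j\in\C A$;
\item $\nn\cdot\bar p_{l0}-\nn_0$ for each facet inequality $\nn\cdot b\ge\nn_0$ of each $P_l$.
\end{itemize}
The ring of analytic germs is Noetherian. Hence there is an integer $\nu\ge2$, larger than all $q_j$, such that every guard satisfies
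\begin{equation}\label{noether}
|\C D^\nu G|\le c\sum_{k<\nu}|\C D^kG|\quad\mbox{near }\xi(t_*).
\end{equation}

\subsection{Signals and cells}
The \emph{signals} are the switching functions and, for every admissible $\C A$, the functions
\[
\C D^kG(\xi(t))\quad(G\mbox{ a guard},\ 0\le k<\nu),\qquad
\nn\cdot\psi_{li}(t)\quad(\nn\mbox{ a facet normal of }P_l,\ 1\le i\le q_l).
\]
This finite list does not depend on $I$. A signal is \emph{definite} if it is positive throughout $I$ or negative throughout $I$. A \emph{cell} is a compact subinterval of $I$, possibly a point, on which every signal that is not definite takes a value $\ge0$ and a value $\le0$. If an open interval $J\subset I$ contains no cell, then some signal that is not definite on $I$ has a strict sign on $J$.

Finally we choose $\C A$. Fix a time $s\in I$, put $\xi=\xi(s)$, and set all components of $z$ to zero except the $v_j$, $j\in O$. Consider the complementarity problem
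\[
v_j\ge0,\qquad a_{j0}\ge0,\qquad v_ja_{j0}=0,\qquad j\in O.
\]
When $\xi=\xi(t_*)$ it is solved by zero. By (C1), the map $v\mapsto\max\{v-\theta a,0\}$, with $a=(a_{j0})_{j\in O}$, is a contraction near zero for small $\theta>0$. Hence there is a solution that tends to zero with $\tau$. Let $\C A$ be the set of its vanishing components. This set is admissible, and the solution equals $\bar z(\xi(s))$. The guards associated with $O$ are nonnegative at $s$, so \emph{each of them is either positive on $I$ or not definite}. We keep this $\C A$ for the whole interval $I$.

\section{Decay across cells}\label{decay}
We remain in the situation just described. A facet guard may be negative throughout $I$. Let $\C N$ be the set of the continuous functions $\Psi=\nn\cdot\psi_{lq_l}$ belonging to such facets. We say that $\varphi$ is \emph{monotone up to $\beta$} if, for one choice of sign, $\pm(\varphi(t)-\varphi(s))\ge-\beta$ whenever $s<t$.

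\begin{lemma}\label{signals}
Let $W\subset W^+\subset I$ be compact intervals such that $W^+$ contains $\nu$ disjoint cells on each side of $W$. Put $\beta=\int_{W^+}|e|$. Then on $W$, every guard that is not definite is bounded by $c\beta$, and every $\Psi\in\C N$ is monotone up to $c\beta$.
\end{lemma}

\begin{proof}
We use two observations on subintervals of $W^+$. If $\pm\dot\varphi\ge-c\beta-c|e|$, then $\varphi$ is monotone up to $c\beta$. If a signal that is not definite is monotone up to $c\beta$, then it is bounded by $c\beta$ between any two disjoint cells.

Let $G$ be a guard that is not definite. Suppose that no $\C D^kG$, $k<\nu$, is definite. Then each has a zero in $W^+$. By (\ref{lie}) and (\ref{noether}), $S=\max_{k<\nu}\sup_{W^+}|\C D^kG|$ satisfies $S\le c\tau S+c\beta$, so $S\le c\beta$. Otherwise, let $k\ge1$ be the first index for which $\C D^kG$ is definite. The observations give $|\C D^{k-1}G|\le c\beta$ between the two outermost cells. Each lower derivative has a zero in that interval, and integration of (\ref{lie}) gives $|G|\le c\beta$.

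Now let the guard $G$ of a facet be negative. Then
\begin{equation}\label{negative}
\nn\cdot\psi_{l0}=(\nn\cdot p_{l0}-\nn_0)-G\ge G^-\ge0 .
\end{equation}
By (\ref{chain}), $\nn\cdot\psi_{l1}$ is monotone up to $c\beta$ on $W^+$. Suppose that $\nn\cdot\psi_{li}$ has this property on some interval. It is either definite, or bounded by $c\beta$ after one cell is discarded at each end. In both cases $\nn\cdot\psi_{l,i+1}$ has the property on the smaller interval. We reach $i=q_l$ after discarding fewer than $\nu$ cells at each end.
\end{proof}

For an interval $J$, let $\Omega(J)=\max_{\Psi\in\C N}\osc_J\Psi$. A maximum over the empty set is zero.

\begin{lemma}\label{hole}
There is a constant $\vartheta\in(0,1)$ with the following property. If $W^\circ\subset W^+\subset I$ are compact intervals and $W^+$ contains $2\nu$ disjoint cells on each side of $W^\circ$, then
\[
\|e\|_{W^\circ}^2\le\vartheta\|e\|_{W^+}^2+c|W^+|\,\Omega(W^+)^2 .
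\]
\end{lemma}

\begin{proof}
Choose an intermediate interval $W=[t_-,t_+]$ so that each component of $W^+\setminus W$, and each component $B_\pm$ of $W\setminus W^\circ$, contains $\nu$ disjoint cells. Every switching function has $\nu$ distinct zeros in $B_\pm$. By Rolle's theorem and integration, for $q_l\ge1$,
\begin{equation}\label{poincare}
\|y_l^{(i)}\|_B\le c|B|^{q_l-i}\|v_l\|_B,\qquad 0\le i\le q_l,\quad B\in\{B_-,B_+,W\}.
\end{equation}
In particular $\|Y\|_W\le c\tau\|e\|_W$. Take a smooth cutoff $0\le\chi\le1$ that equals 1 on $W^\circ$, vanishes near $t_\pm$, and satisfies $|\chi^{(i)}|\le c|B_\pm|^{-i}$ on $B_\pm$. For $\phi_l=\chi y_l$, the function $\phi_l^{(q_l)}-\chi v_l$ vanishes on $W^\circ$, and (\ref{poincare}) gives
\begin{equation}\label{comm}
\|\phi_l^{(q_l)}-\chi v_l\|_W\le c\|e\|_{W\setminus W^\circ}.
\end{equation}
The constant does not depend on the lengths of $B_\pm$.

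Fix a group of order $q=q_l\ge1$, and let $\beta=\int_{W^+}|e|$. For any $\phi$ in the Sobolev space $W_0^{q,1}(t_-,t_+)$, integration by parts in (\ref{chain}) gives
\begin{equation}\label{parts}
\Big|\int\psi_{lq}\cdot\phi^{(q)}-\int\phi\cdot\psi_{l0}\Big|\le c\beta\|\phi^{(q)}\|_{L^1}.
\end{equation}
By (C2), $y_l\cdot p_{l0}\le y_l\cdot b$ when $b(t)$ is the projection of $\bar p_{l0}(\xi(t))$ onto $P_l$. The distance to a polyhedron is bounded by a constant times the violation of its inequalities \cite{Hoffman}. Therefore
\begin{equation}\label{sign}
\phi_l\cdot\psi_{l0}\le|\phi_l|\operatorname{dist}(\bar p_{l0},P_l)\le c|\phi_l|\sum G^-,
\end{equation}
where the sum is over the facet guards of $P_l$. By Taylor's formula at $t_\pm$ and (\ref{comm}),
\[
|\phi_l(t)|\le\Theta(t):=c\|e\|_W\Big(\frac{(t-t_-)(t_+-t)}{|W|}\Big)^{q-1/2}.
\]
Here $\Theta\in W_0^{q,1}$, $\int\Theta^{(q)}=0$, and $\|\Theta^{(q)}\|_{L^1}\le c|W|^{1/2}\|e\|_W$ by scaling.

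A positive guard contributes nothing to (\ref{sign}). A guard that is not definite has $G^-\le c\beta$ by Lemma~\ref{signals}. For a negative guard, (\ref{negative}) and (\ref{parts}) with $\phi=\Theta\nn$ give
\[
\int\Theta G^-\le\int\Psi\,\Theta^{(q)}+c\beta\|\Theta^{(q)}\|_{L^1}
\le(\Omega(W)+c\beta)\|\Theta^{(q)}\|_{L^1}.
\]
Applying (\ref{parts}) with $\phi=\phi_l$, we conclude that
\begin{equation}\label{group}
\int\psi_{lq}\cdot\phi_l^{(q)}\le c(\Omega(W)+\beta)|W|^{1/2}\|e\|_W .
\end{equation}

For $j\in O$, complementarity gives $\psi_{j0}(v_j-\bar v_j)=-\bar p_{j0}v_j-p_{j0}\bar v_j$. If $j\in\C A$, then $\bar v_j=0$ and $0\le v_j\le|e|$. If $j\notin\C A$, then $\bar p_{j0}=0$ and $0\le p_{j0}=\psi_{j0}\le c|e|$. In either case the remaining factor is a guard, which is at least $-c\beta$ by the choice of $\C A$. Hence $\psi_{j0}(v_j-\bar v_j)\le c\beta|e|$ on $W$.

Multiply (\ref{mono}) by $\chi$ and integrate. Using the last bound, (\ref{comm}), (\ref{group}), and $\beta\le\tau^{1/2}\|e\|_{W^+}$, we find
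\[
\alpha\|e\|^2_{W^\circ}\le c_1\big(\|e\|^2_{W^+}-\|e\|^2_{W^\circ}\big)+c\tau\|e\|^2_{W^+}+c\,\Omega(W^+)|W^+|^{1/2}\|e\|_{W^+}.
\]
For small $\tau$, Young's inequality gives the result with $\vartheta=(c_1+\alpha/2)/(c_1+\alpha)$.
\end{proof}

\begin{lemma}\label{cut}
For $0<\epsilon<1/2$, the interval $I$ can be cut into at most $c\log^2(1/\epsilon)$ open intervals $J$, each of which either contains no cell or satisfies $\|e\|_J\le\epsilon$.
\end{lemma}

\begin{proof}
Call an interval \emph{finished} if it has one of these two properties. An open interval with at most $k$ disjoint cells can be divided into intervals without cells by at most $k$ cuts. Indeed, cut at the infimum of the right endpoints of its cells. There is no cell to the left, and there are at most $k-1$ disjoint cells to the right.

To \emph{trim} an open interval $J$, remove its largest initial and final open subintervals that do not contain $2\nu$ disjoint cells. The removed parts are finished by at most $4\nu$ cuts. Let $J'$ be the interior of the remainder, which may be empty. Every compact subinterval of $J'$ has $2\nu$ disjoint cells of $J$ on each side. By exhaustion and the preceding lemmas,
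\begin{equation}\label{trim}
\|e\|_{J'}^2\le\vartheta\|e\|_J^2+c|J|\,\Omega(J)^2,
\end{equation}
and each $\Psi\in\C N$ is monotone up to $c\tau^{1/2}\|e\|_J$ on $J'$.

Put $S(J)=\|e\|_J+\max_{\Psi\in\C N}\sup_J|\Psi|$. Since $e(t_*)=0$ and $|\Psi|\le c|e|$, we may assume $S(I)\le1$. Suppose that $S(J)\le S\le1$, with $S>0$. We claim that $c\log(1/\epsilon)$ cuts divide $J$ into finished intervals and at most one interval $J_*$ with $S(J_*)\le S/2$. Repeating this $\lceil\log_2(1/\epsilon)\rceil$ times proves the lemma.

Let $\theta\le1/8$ be a constant fixed below, independently of $\tau$. Trim $J$ once. For small $\tau$, each $\Psi$ is monotone up to $\theta S$ on $J'$. If $|\Psi(t)|\ge S/4$, then $|\Psi|\ge S/8$ on one whole side of $t$ in $J'$. Thus $J'$ splits into a middle interval on which all $|\Psi|\le S/4$, and two end intervals on which $\max_{\C N}|\Psi|\ge S/8$. Any of these may be empty.

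On the end intervals, $|e|\ge S/c$ by (\ref{chain}). Change signs so that each $\Psi$ is increasing up to $\theta S$, and cut where its running maximum first reaches each multiple of $\theta S$. This takes at most $c/\theta$ cuts. Every subinterval $\tilde J$ of a resulting piece has $\Omega(\tilde J)\le2\theta S$, and hence
\[
|\tilde J|\,\Omega(\tilde J)^2\le c\theta^2\|e\|^2_{\tilde J}.
\]
Fix $\theta$ so small that, by (\ref{trim}), each trimming of such a piece multiplies the square of the norm of $e$ by at most $(1+\vartheta)/2$. After $c\log(1/\epsilon)$ trimmings the piece is finished.

On the middle interval, $\Omega\le S$. By (\ref{trim}), $k$ trimmings leave an interval $J_*$ with $\|e\|_{J_*}^2\le(\vartheta^k+c\tau)S^2$. This is at most $S^2/16$ for a fixed $k$ and small $\tau$. Hence $S(J_*)\le S/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Start with $I=I_0$. Reduce the system until no switching function has a strict sign on $I$, and apply Lemma~\ref{cut}. Keep the pieces with $\|e\|_J\le\epsilon$, and repeat the procedure on each of the others. At each repetition, either the system is reduced further or the number of its definite signals increases. The depth of the recursion is therefore bounded independently of $\epsilon$. We end with at most $c\log^\kappa(1/\epsilon)$ intervals $J$, each having a reduced system and a set $\C A$ for which $\|e\|_J\le\epsilon$.

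On such a $J$, let $\bar\xi$ be the integral curve of $Z(\bar z(\xi),\xi)$ that agrees with $\xi$ at one point. For small $\tau$ it is holomorphic in the disc $|t-t_*|<2\tau$ and stays near $\xi(t_*)$. Gronwall's inequality gives $|\xi-\bar\xi|\le c\epsilon$ on $J$. Hence $\|z-\bar z(\bar\xi)\|_{L^1(J)}\le c\epsilon$, and the eliminated $v_j$ are approximated in the same way.

It remains to bound $\psi_{ji}$ for $i\ge1$. These functions are uniformly bounded and have uniformly bounded variation, and $\|\psi_{jq_j}\|_{L^1(J)}\le c\epsilon$. Suppose that $\|\psi_{j,i+1}\|_{L^1(J)}\le c\sigma^2$ with $\sigma^2\ge\epsilon$. By (\ref{chain}), the mean of $\psi_{ji}$ over $[t,t+\sigma]\subset J$ has $L^1$ norm at most $c\sigma$ as a function of $t$. It differs from $\psi_{ji}$ by at most $c\sigma$ in $L^1$, and the last part of $J$, of length at most $\sigma$, contributes at most $c\sigma$. So $\|\psi_{ji}\|_{L^1(J)}\le c\sigma$. By descending induction, $\|p_{ji}-\bar p_{ji}(\bar\xi)\|_{L^1(J)}\le c\epsilon^\theta$ for a fixed $\theta>0$. Replacing $\epsilon$ by a fixed power of itself completes the proof.
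\end{proof}

\section{Normal forms and proof of Theorem~\ref{T1}}\label{reduction}
By compactness, it suffices to prove that $w^*$ is tame on a small interval $I_0$ on either side of each $t_*\in[0,1]$. We use the closure properties of tame functions listed in Lemma~\ref{closure}.

\subsection{Regular extremals}\label{regNF}
Discard the constraints that are inactive at $t_*$. The differentials of the $g_j^{(i)}$, $i\le q_j$, are independent at $(x^*(t_*),u^*(t_*))$. We recall the standard argument \cite{Isidori}. Let $F=(f,0)$, a field on $(x,u)$-space. Induction on $k$ shows that $\langle dg_j^{(i)},\mathrm{ad}_F^k\partial_u\rangle$ is zero for $i+k<q_j$ and equals $(-1)^k\nabla_ug_j^{(q_j)}$ for $i+k=q_j$. If $\sum c_{ji}dg_j^{(i)}=0$ were a nontrivial relation, taking $k=\min\{q_j-i:c_{ji}\ne0\}$ would contradict (R1).

Put $y_j^{(i)}=-g_j^{(i)}$. We can then choose analytic coordinates $(Y,\zeta)$ for $x$ and, for each $x$, coordinates $(v,s)$ for $u$. Write $\dot\zeta=\Phi(z,\zeta,s)$. Transform the costate by
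\[
\lambda\tr dx=\pi\tr d\zeta-\sum_j\sum_{i<q_j}p_{j,i+1}\,dy_j^{(i)},
\]
and let $p_{j0}$ be $\mu_j$ or $d\eta_j$. Since $\nabla_uH=0$, the optimality conditions keep their form in these coordinates, and the Hessian in the control changes by a congruence. The Hamiltonian becomes
\[
H=\pi\tr\Phi-\sum_j\sum_{i=1}^{q_j}p_{ji}y_j^{(i)}-\sum_{q_j=0}\mu_jv_j .
\]
Thus $\dot\pi=-\nabla_\zeta(\pi\tr\Phi)$, so $\xi=(\zeta,\pi)$ is continuously differentiable near $t_*$. Also $\nabla_s(\pi\tr\Phi)=0$. The Hessian of $\pi\tr\Phi$ in $(v,s)$ is continuous along the extremal, and it is positive definite by (R2).

Solve for $s$ as an analytic function of $(z,\xi)$, and let $\C L(z,\xi)$ be the resulting value of $\pi\tr\Phi$. The remaining conditions are (\ref{NF}) with $a_{ji}=\partial\C L/\partial y_j^{(i)}$. The matrix $\nabla_{vv}^2\C L$ is a Schur complement of a positive definite matrix, so (C1) holds. All groups are of kind (a). The variables $x,u,\lambda,\mu$ are analytic functions of those in Proposition~\ref{prop}, and $\eta_j=\int a_{j0}-p_{j1}$ up to a constant. Hence $w^*$ is tame on $I_0$.

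These coordinates are valid on both sides of $t_*$. They show that $\mu$ has a continuous representative, which we use from now on. They also show that $\nabla_uH=0$ everywhere on $[0,1)$ and that $\nabla^2_{uu}H$ is uniformly continuous there.

\subsection{Affine extremals}
Let $y_j=(\lambda^*)\tr f_j$. By (S1), $y_j^{(i)}=(\lambda^*)\tr f_{ji}$ for $i\le q_j$. If two vertices of $P_l$ have a difference outside $V(t_*)$, their switching function has a nonzero Taylor polynomial at $t_*$. One of them can then be discarded on $I_0$. Repeat this until all remaining differences lie in $V(t_*)$.

Rotate the control coordinates in each factor as in Section~\ref{reduced}, and absorb the fixed components into $f_0$. By the commutation in (S1), this change of $f_0$ alters neither the $f_{ji}$, $i\le q_j$, nor $\C K$. For the remaining controls, $\C K(t_*)$ is positive definite by (S2).

We now make a transformation of Goh's type \cite{Goh}. By (S1), there are analytic state coordinates $((p_{ji})_{1\le i\le q_j},\zeta)$ in which $f_{ji}=-\partial/\partial p_{j,i+1}$ for $i<q_j$. Then $f_{ji}=\partial f_0/\partial p_{ji}$ for $1\le i\le q_j$. With $p_{j0}=u_j$ and $r=(p_{jq_j})_j$, it follows that
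\[
f=-\sum_j\sum_{i<q_j}p_{ji}\frac{\partial}{\partial p_{j,i+1}}+\Phi(r,\zeta).
\]
The costate has components $(-Y,\pi)$. Put $\xi=(\zeta,\pi)$ and $\C L(Y,r,\xi)=\lambda\tr\Phi$. Then $v=\nabla_r\C L$ and $\nabla^2_{rr}\C L=\C K$. Hence $r$ is an analytic function of $(z,\xi)$, with $\partial r/\partial v=\C K^{-1}$.

The state equation and $\dot\pi=-\nabla_\zeta\C L$ now have the form (\ref{NF}), and (C1) holds. The minimum principle is (C2)(b). By Proposition~\ref{prop}, $x^*$ and $\lambda^*$ are tame on $I_0$. So is each $u_j^*$, being the bounded derivative of the tame function $\int a_{j0}-p_{j1}$. This proves Theorem~\ref{T1}.\hfill$\square$

\section{Analysis of the residual}\label{residual}
Three properties of the Radau points will be used, all uniform in $N$.
\begin{itemize}
\item[(P1)] $\|\C Ib\|_{E_k}^2=\sum_i\omega_{ki}|b_{ki}|^2$. Hence $\|\C Ib\|_{L^1(E_k)}\le h_k\max_i|b_{ki}|$.
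\item[(P2)] $\omega_{ki}\ge h_k/N^2$.
\item[(P3)] Let $e$ be continuous, with $|e(t)|\le R+\int_0^t|\C Ib|$ and $|b_{ki}|\le L|e(t_{ki})|$. If $L\max h_k\le1/2$, then $\|e\|_\infty\le2R\exp(2L)$.
\end{itemize}
Property (P1) is exactness of the quadrature. For (P2), apply to a Lagrange polynomial the bound $\sup_{E_k}|P|\le Nh_k^{-1/2}\|P\|_{E_k}$, valid on $\C P_{N-1}$. For (P3), the suprema $S_k$ of $|e|$ on $E_k$ satisfy $S_k\le R+L\sum_{k'\le k}h_{k'}S_{k'}$, and the discrete Gronwall lemma applies.

\subsection{The mesh}\label{mesh}
Let $h$ and $\delta$ be negative powers of 2. The number $h$ is small and fixed, and $\delta$ tends to zero. Take the partition of Theorem~\ref{T1} for $\epsilon=\delta^8$. A grid interval $[i\delta,(i+1)\delta]\subset[0,1]$ at distance less than $\delta$ from a point of the partition, including 0 and 1, is made a \emph{short} mesh interval. The rest of $[0,1]$ is cut at the multiples of $h$ into \emph{long} mesh intervals. Let $N=\lceil c_0\log(1/\delta)\rceil$, with $c_0$ large. Then
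\begin{equation}\label{size}
\delta\le h_k\le h,\qquad K\le c\log^\kappa(1/\delta),\qquad KN\le c\log^{\kappa+1}(1/\delta)
\end{equation}
for small $\delta$. Given $M$, take the smallest $\delta$ for which the last bound is at most $M$. To prove Theorems~\ref{T2} and~\ref{T3}, it is then enough to bound the errors by $c(KN)^c\delta^\theta$ for some $\theta>0$. The constants below are independent of $h$, and we put $\Delta=K\delta^2$.

The $\delta$-neighborhood of a long interval lies in a single piece of the partition, with approximant $\bar w$. On the closure of the long interval,
\begin{equation}\label{sup}
|w^*-\bar w|\le c\delta^4,
\end{equation}
except possibly for the control in the affine case. For Lipschitz or monotone components, this follows by averaging over $[t-\delta^4,t]$ and $[t,t+\delta^4]$, and it holds on the $\delta/2$-neighborhood. By Lemma~\ref{lip}, this leaves only $\lambda^*$ in the regular case. There $\lambda^*+\sum\eta_j\nabla g_j$ is Lipschitz. So $\lambda^*$ varies by at most $c\delta^4$ over the averaging interval, and (\ref{sup}) follows again.

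Call a function \emph{resolved} if on each long interval it is uniformly within $c\delta^4$ of $\C P_{N-2}$. Bounded holomorphic functions are approximated by polynomials at a geometric rate. Hence, for large $c_0$, the finitely many analytic functions that we form below from the components in (\ref{sup}) are resolved. So are their products with $\dot{\bar\eta}_j$. If $\varphi$ is resolved, $E_k$ is long, and $e\in\C P_N$, exactness of the quadrature gives, for $P=e$ or $P=\dot e$,
\begin{equation}\label{quad}
\Big|\sum_i\omega_{ki}(\varphi P)(t_{ki})-\int_{E_k}\varphi P\Big|\le c\delta^4\Big(\sup_{E_k}|e|+\|\dot e\|_{E_k}\Big).
\end{equation}
If $\varphi$ is also Lipschitz, we compare it with a constant on each short interval, and (P1) gives
\begin{equation}\label{interp}
\|\C I\varphi-\varphi\|_{L^1}\le c\Delta .
\end{equation}

\subsection{Multipliers in the regular case}
On a long interval, define
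\[
\Lambda_{ki}=\lambda^*(t_{ki}),\qquad m_{jki}=\omega_{ki}\max\{\dot{\bar\eta}_j(t_{ki}),0\}.
\]
On a short interval, freeze the costate and move the measure to the last node:
\[
\Lambda_{ki}=\lambda^*(t_{k-1}),\qquad m_{jkN}=\int_{E_k}d\eta_j,\qquad m_{jki}=0\quad(i<N).
\]
Here $j$ runs over the constraints with $q_j\ge1$. The subscript $ki$ on $H$ or its derivatives means evaluation at $(x^*(t_{ki}),u^*(t_{ki}),\Lambda_{ki},\mu(t_{ki}))$.

\begin{lemma}\label{res}
Under {\rm(R1)--(R2)},
\begin{equation}\label{mass}
\sum_k\Big|\sum_im_{jki}-\int_{E_k}d\eta_j\Big|+\sum_{k,i}m_{jki}|g_j(x^*(t_{ki}))|\le c\Delta .
\end{equation}
If $e$ is continuous and piecewise in $\C P_N^n$ with $e(0)=0$, and the $d_{ki}\in\mathbb R^m$ are arbitrary, then
\[
\C R(e,d):=\nabla C\,e(1)+\sum_{k,i}\omega_{ki}\big[\nabla_xH_{ki}e(t_{ki})-\Lambda_{ki}\tr\dot e(t_{ki})+\nabla_uH_{ki}d_{ki}\big]+\sum_{j,k,i}m_{jki}(\nabla g_j\,e)(t_{ki})
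\]
satisfies $|\C R(e,d)|\le cK\delta(\|\dot e\|+\|d\|_\omega)$.
\end{lemma}

\begin{proof}
Let $E_k$ be long. A difference quotient with step $\delta^2$, (\ref{sup}), and the monotonicity of $\eta_j$ give $\dot{\bar\eta}_j\ge-c\delta^2$. Let $\varphi$ be $1$, $g_j$, or $\nabla g_j$. Apply (\ref{quad}) to $\varphi\dot{\bar\eta}_j$, and integrate by parts against $d(\eta_j-\bar\eta_j)$. For $P\in\C P_N$ this yields
\begin{equation}\label{measure}
\Big|\sum_im_{jki}(\varphi P)(t_{ki})-\int_{E_k}\varphi P\,d\eta_j\Big|\le c\delta^2\Big(\sup_{E_k}|P|+\|\dot P\|_{E_k}\Big).
\end{equation}
Taking $P=1$ bounds the contribution of the long intervals to (\ref{mass}). On a short interval with $m_{jkN}>0$, the nonpositive $C^{1,1}$ function $g_j(x^*)$ vanishes at $t_k$ or has an interior double zero. Hence $|g_j(x^*(t_k))|\le c\delta^2$, and (\ref{mass}) follows.

By (\ref{pmp}),
\[
\nabla C\,e(1)+\int_0^1\big(\nabla_xH\,e-(\lambda^*)\tr\dot e\big)dt+\sum_j\int\nabla g_j\,e\,d\eta_j=0 .
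\]
Subtract this from $\C R$ interval by interval, and note that $\|e\|_\infty\le\|\dot e\|$. On a long interval, $\nabla_uH_{ki}=0$, and (\ref{quad}) and (\ref{measure}) apply. On a short interval, the terms with $\nabla_xH$ are $O(\delta\|e\|_\infty)$. Also $\nabla_uH_{ki}=O(\delta)$, since $\nabla_uH$ vanishes at $t_{k-1}$ and $x^*,u^*,\mu$ are Lipschitz. After an integration by parts, the remaining difference is
\[
\int_{E_k}(e(t_k)-e)\tr d\lambda^*+\sum_j\int_{E_k}\big[(\nabla g_j\,e)(t_k)-\nabla g_j\,e\big]d\eta_j .
\]
By (\ref{pmp}), this equals $\sum_j\int_{E_k}[\nabla g_j(x^*(t_k))-\nabla g_j]\,e(t_k)\,d\eta_j+O(\delta\|e\|_\infty)$, which is $O(\delta\|e\|_\infty)$.
\end{proof}

\section{Discrete growth and proof of Theorem~\ref{T2}}\label{regular}
We first make $\C Q$ coercive on all of $L^2$, by Hestenes' argument for Legendre forms \cite{Hestenes}. Let $\Pi(x,u)$ be the sum of the integrals of $(\nabla g_j\cdot(x,u))^2$ against the multipliers. For large $\beta$,
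\begin{equation}\label{coercive}
\C Q(x,u)+\beta\,\Pi(x,u)\ge\alpha\|u\|^2 .
\end{equation}
Otherwise there are $u_k$ of norm one with $\C Q+k\Pi\le1/k$. The limit of a weakly convergent subsequence has $\Pi=0$ and $\C Q\le0$, so it is zero by (R3). The corresponding states then tend to zero uniformly, which contradicts (R2).

Replace each $g_j$ by $(\exp(\beta g_j)-1)/\beta$. This leaves (\ref{P}), (\ref{D}), and the multipliers unchanged, and it adds $\beta\Pi$ to $\C Q$. The results of Section~\ref{residual} remain valid. We may therefore assume (\ref{coercive}) with $\beta=0$.

\subsection{The discrete state}
Let $\hat x=x_0+\int_0^t\C I\dot x^*$. By (\ref{interp}), $\|\hat x-x^*\|_\infty\le c\Delta$. Fix a small $\varrho>0$, and consider a solution of the collocation equations in the tube
\begin{equation}\label{tube}
\|x_h-x^*\|_\infty\le\varrho,\qquad\max_{k,i}|d_{ki}|\le\varrho,\qquad d_{ki}:=U_{ki}-u^*(t_{ki}).
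\end{equation}
Put $e=x_h-\hat x$ and $D=\|d\|_\omega+\Delta$. At the nodes, $\dot e=f(x_h,U)-f(x^*,u^*)$. By (P1) and (P3),
\begin{equation}\label{ebound}
\|e\|_\infty+\|\dot e\|\le cD .
\end{equation}
Divide $E_k$ into intervals of lengths $\omega_{ki}$, and let $t^\sharp=t_{ki}$ for $t$ in the $i$th one. Quadrature sums then become integrals of functions of $t^\sharp$. Let $\tilde d$ be the step function with values $d_{ki}$, so that $\|\tilde d\|=\|d\|_\omega$, and let $\tilde e$ be its linearized state. We have $e(t_k)=\int_0^{t_k}\dot e(t^\sharp)dt$, and $e$ varies by at most $ch^{1/2}D$ on each $E_k$. Taylor expansion gives
\[
e(t)=\int_0^t\big((\nabla_xf)e+(\nabla_uf)\tilde d\big)+O(h^{1/2}D+D^2+\Delta).
\]
By Gronwall's inequality,
\begin{equation}\label{lin}
\|e-\tilde e\|_\infty\le c(h^{1/2}D+D^2+\Delta).
\end{equation}

\subsection{A lower bound for the cost}
If $(x_h,U)$ is also feasible for (\ref{D}), then $C(x_h(1))$ is at least
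\[
C(x_h(1))+\sum_{k,i}\omega_{ki}\big[H(x_h(t_{ki}),U_{ki},\Lambda_{ki},\mu(t_{ki}))-\Lambda_{ki}\tr\dot x_h(t_{ki})\big]+\sum_{j,k,i}m_{jki}g_j(x_h(t_{ki})).
\]
Expand about $(x^*,u^*)$. At the nodes, $x_h-x^*=e+O(\Delta)$ and $\dot x_h-\dot x^*=\dot e$. With (\ref{mass}) we obtain
\[
C(x_h(1))\ge C(x^*(1))+\C R(e,d)+\tfrac12\C Q_h(e,d)-c\varrho D^2-c\Delta ,
\]
where $\C Q_h$ is $\C Q$ with its integrals replaced by sums involving $\omega_{ki}\nabla^2H_{ki}$ and $m_{jki}\nabla^2g_j$.

Compare $\C Q_h(e,d)$ with $\C Q(\tilde e,\tilde d)$ on each $E_k$. The states are compared by (\ref{lin}) and the masses by (\ref{mass}). The $uu$ blocks of the Hessians differ by a quantity that tends to zero uniformly with $h$, by Section~\ref{regNF}. The other blocks differ on $E_k$ by at most $c(h+\int_{E_k}|d\lambda^*|)$. This step function has $L^2$ norm $O(h^{1/2})$, and each term containing it has a state factor bounded by $cD$. Hence
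\[
|\C Q_h(e,d)-\C Q(\tilde e,\tilde d)|\le(o(1)+c\varrho)D^2+c\Delta\qquad(h\to0),
\]
uniformly for small $\delta$. Take $h$ and $\varrho$ small. By (\ref{coercive}), (\ref{ebound}), and Lemma~\ref{res},
\begin{equation}\label{growth}
C(x_h(1))\ge C(x^*(1))+\frac\alpha4\|d\|_\omega^2-cK^2\delta^2 .
\end{equation}

\subsection{A feasible point and the conclusion}
Let $(\check x,\check u)$ and $c_2$ be given by Lemma~\ref{slater}. Take $U_{ki}=(u^*+\sigma\check u)(t_{ki})$, where $\sigma=c_3\Delta$ and $c_3\ge1$. Extend $f$ from a neighborhood of the extremal to a globally Lipschitz function. By (P1), the collocation equations can be solved by contraction on each mesh interval in turn. The proof of (\ref{ebound}) applies with $D\le c\sigma$, so the solution lies in the tube and does not depend on the extension.

Since $\check u$ has bounded variation, $\|\tilde d-\sigma\check u\|_{L^1}\le ch\sigma$. By (\ref{lin}),
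\[
x_h=x^*+\sigma\check x+O(h^{1/2}\sigma+\sigma^2+\Delta).
\]
Therefore
\[
g_j(x_h(t_{ki}),U_{ki})\le-c_2\sigma+c(h^{1/2}\sigma+\sigma^2+\Delta)\le0
\]
for small $h$, large $c_3$, and small $\delta$. This feasible point has cost at most $C(x^*(1))+c\Delta$.

Now minimize the cost over the feasible points of (\ref{D}) that satisfy (\ref{tube}). They form a nonempty compact set. By (\ref{growth}), a minimizer has $\|d\|_\omega\le cK\delta$. By (\ref{ebound}) and (P2),
\[
\|x_h-x^*\|_\infty\le cK\delta,\qquad\max_{k,i}|d_{ki}|\le cKN\delta^{1/2}.
\]
For small $\delta$, both inequalities in (\ref{tube}) are strict, so the point is a local minimizer of (\ref{D}). Together with (\ref{size}), this proves Theorem~\ref{T2}.\hfill$\square$

\section{Discrete inversion and proof of Theorem~\ref{T3}}\label{affine}
Write $L(x)=\ell(Tx)+\ell_0\tr x$, and add its integral as a state, whose costate is 1. For $i<q_j$, the field $f_{ji}$ is constant, and its first $n$ components are $(-A)^iB_j$. These vectors are independent: apply $TA^k$ to a linear relation, with $k$ the least value of $q_j-1-i$ that occurs in it. The matrix $\C K$ is the Gram matrix of the vectors $T(-A)^{q_j-1}B_j$ with respect to $\nabla^2\ell$. Thus (S1)--(S2) hold.

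A solution of (\ref{L}) exists by convexity and compactness, and it is an extremal. We use the mesh of Section~\ref{mesh}. For small $h$, the discrete state is an affine function of $U$, uniformly bounded on the admissible controls by (P3). Hence the discrete cost
\[
J_h(U)=C(x_h(1))+\sum_{k,i}\omega_{ki}L(x_h(t_{ki}))
\]
attains its minimum. To recover the control from $Tx_h$, we need a bound for a derivative that does not depend on the smallest mesh interval.

\begin{lemma}\label{landau}
If $s$ is continuous and piecewise in $\C P_N$, $s(0)=0$, and $|\dot s(t_{ki})|\le c$, then
\[
\|\dot s\|_\omega\le c(KN)^3\|s\|_\omega^{1/3}.
\]
\end{lemma}

\begin{proof}
Let $\sigma=\|s\|_\omega^{1/3}$. If $\sigma=0$, then $s=0$ on each mesh interval in turn, so assume $\sigma>0$. If $h_k\ge\sigma^2$, then $|s(t_{ki})|\le N\sigma^2$ by (P2). Across any other interval, $s$ changes by at most $c\sigma^2$, and $\|\dot s\|_{E_k}\le c\sigma$. Hence $|s|\le S:=c(N+K)\sigma^2$ at all mesh points.

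On an interval with $h_k\ge\sigma^2$, write $\int\dot s^2=[s\dot s]-\int s\ddot s$. The quadrature is exact for $s\ddot s$. The inverse inequalities $\sup_{E_k}|\dot s|\le Nh_k^{-1/2}\|\dot s\|_{E_k}$ and $\|\ddot s\|_{E_k}\le cN^2h_k^{-1}\|\dot s\|_{E_k}$ then give $\|\dot s\|_{E_k}\le cN^2S/\sigma$. Sum the squares over $k$.
\end{proof}

For each node, choose a time $s_{ki}$ within $\delta$ of $t_{ki}$ at which the minimum principle holds, and put $\hat U_{ki}=u^*(s_{ki})$. On long intervals, averaging allows us to require also that $|\hat U_{ki}-\bar u(t_{ki})|\le c\delta^4$. Let $\hat x_h$ be the discrete state of $\hat U$. By (P1), (\ref{interp}), and (P3),
\begin{equation}\label{ref}
\|\C I\hat U-u^*\|_{L^1}+\|\hat x_h-x^*\|_\infty\le cK\delta .
\end{equation}
Let $U$ be any discrete minimizer, and put $e=x_h-\hat x_h$ and $d=U-\hat U$. Convexity and (\ref{ref}) give
\[
0\ge J_h(U)-J_h(\hat U)\ge\nabla C\,e(1)+\sum_{k,i}\omega_{ki}(\nabla L\,e)(t_{ki})+\alpha\|Te\|_\omega^2-cK\delta ,
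\]
with the gradients evaluated along $x^*$.

Now $\nabla C\,e(1)=\int((\lambda^*)\tr\dot e+(\dot\lambda^*)\tr e)$, where $\dot\lambda^*=-A\tr\lambda^*-\nabla L$. Replacing this integral by its quadrature costs $O(K\delta)$, by (\ref{quad}) on long intervals and (P1) on short ones. Since $\dot e=Ae+Bd$ at the nodes, the two linear terms add up to
\[
\sum_{k,i}\omega_{ki}\lambda^*(t_{ki})\tr Bd_{ki}+O(K\delta).
\]
This is at least $-cK\delta$, because $\lambda^*(s_{ki})\tr Bd_{ki}\ge0$ and $\lambda^*$ is Lipschitz. Hence $\|Te\|_\omega^2\le cK\delta$.

Define $\phi_{j1}=\int_0^t\C Id_j$ and $\phi_{j,i+1}=\int_0^t\C I\phi_{ji}$, and put
\[
\zeta=e-\sum_j\sum_{i=1}^{q_j}\phi_{ji}A^{i-1}B_j .
\]
At the nodes,
\[
\dot\zeta=A\zeta+\sum_j\phi_{jq_j}A^{q_j}B_j,\qquad Te=T\zeta+\sum_j\phi_{jq_j}TA^{q_j-1}B_j .
\]
The second identity gives $|\phi_{jq_j}|\le c(|Te|+|\zeta|)$. The first identity and (P3) then give $\|\zeta\|_\infty\le c\|Te\|_\omega$. Thus $\|\phi_{jq_j}\|_\omega\le c(K\delta)^{1/2}$.

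The $d_j$ and $\phi_{ji}$ are uniformly bounded, so Lemma~\ref{landau} can be applied $q_j$ times. It yields $\|d\|_\omega\le c(KN)^c\delta^\theta$ for some $\theta>0$. By (P3), $\|e\|_\infty$ has the same bound. Together with (\ref{ref}) and (\ref{size}), this proves Theorem~\ref{T3}.\hfill$\square$

\section{Illustrations}\label{examples}
\subsection{Example 1}
A problem of Robbins' type \cite{Robbins} is
\[
\mbox{minimize }\int_0^1\big(y+\tfrac12u^2\big)dt,\qquad y^{(3)}=u,\qquad y\ge0,
\]
with prescribed initial data and $y(0)>0$. The constraint has order three and $g^{(3)}=-u$. The control is the negative of a continuous component of the costate, and $\C Q=\|u\|^2$. Thus (R1)--(R3) hold, and Theorem~\ref{T2} applies to all such initial data, including those that produce infinitely many touch points. It also applies to Example~2 of \cite{HHMRW}, in which the control constraint and the state constraint are never active together.

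\subsection{Example 2}
Consider Fuller's problem with one additional state:
\[
\mbox{minimize }\int_0^1x_1^2\,dt,\qquad\dot x_1=x_2,\quad\dot x_2=u,\quad\dot x_3=x_3,\quad|u|\le1,\quad x_3(0)=1 .
\]
Theorem~\ref{T3} applies with $q_1=2$. For small nonzero $(x_1(0),x_2(0))$, the optimal control alternates between $\pm1$ at times $s_k$, with $s_\infty-s_k$ proportional to $\theta^k$ for some $\theta\in(0,1)$, and it vanishes after $s_\infty<1$ \cite{Fuller,ZB}.

\begin{proposition}
In this example, every $x_h$ that is piecewise in $\C P_N^3$ on $K$ intervals satisfies
\[
\|x_h-x^*\|_\infty\ge\exp(-c\sqrt M\log M),\qquad M=KN\ge2 .
\]
\end{proposition}

\begin{proof}
Let $\varepsilon$ be the error, and assume $\varepsilon\le1$. The times $s_k$ have disjoint neighborhoods of radius $\rho_k=\theta^k/c$. One of the first $K$ contains no mesh point. There, Markov's inequality bounds the second derivative of $x_h$ by $cN^4\rho_k^{-2}$. The second difference of $x_2^*$ at $s_k$, with step $\sigma\le\rho_k$, has modulus $2\sigma$. Hence
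\[
2\sigma\le4\varepsilon+cN^4\rho_k^{-2}\sigma^2 .
\]
Taking $\sigma=\rho_k^2/(cN^4)$ gives $\varepsilon\ge\theta^{2K}/(cN^4)$.

On the longest mesh interval, take the difference of order $N+1$ of $x_3^*=\exp t$, with step $1/(K(N+2))$. This gives $2^{N+1}\varepsilon\ge(K(N+2))^{-N-1}$. Use the first bound if $K\le\sqrt M$, and the second if $N\le\sqrt M$.
\end{proof}

Thus Theorem~\ref{T3} fails in general for $\gamma>1/2$, whatever the mesh.

\section{Conclusions}
For analytic data, either (R1)--(R2) or (S1)--(S2) implies that a polylogarithmic number of analytic pieces describes an extremal to accuracy $\epsilon$. One estimate covers both chattering at state constraints and chattering near singular arcs. On meshes built from these pieces, Radau $hp$ collocation converges root-exponentially, under (R3) in the regular case and for the convex problems of Theorem~\ref{T3} in the affine case.

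We have not determined the best exponent $\kappa$, or whether an adaptive strategy finds meshes of comparable size. Problems that combine bang-bang controls with state constraints, such as those in \cite{Wang}, lie outside both classes.

\section{Appendix 1: Operations on tame functions}
\begin{lemma}\label{closure}
Restrictions, finite concatenations, finite tuples, and primitives of tame functions are tame. If $w$ is tame and $\Phi$ is analytic near the closure of its range, then $\Phi(w)$ is tame. If $w$ is tame and Lipschitz, then $\dot w$ is tame.
\end{lemma}

\begin{proof}
The first assertions follow by refining partitions and integrating the approximants. For the others, it suffices to obtain the error $c\epsilon^\theta$ for a fixed $\theta>0$.

For $\Phi(w)$, use a constant approximant when $|J|\le\epsilon^{1/2}$. On the other intervals, averaging and the Cauchy bound for $\dot{\bar w}_J$ show that $\bar w_J(J)$ is within $c\epsilon^{1/2}$ of the range of $w$. For small $\epsilon$, the function $\Phi(\bar w_J)$ is therefore holomorphic and bounded in a fixed neighborhood of $J$. It is within $c\epsilon$ of $\Phi(w)$ in $L^1(J)$.

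For $\dot w$, extend $w$ by constants and put $d_\sigma=(w(\cdot+\sigma)-w)/\sigma$. Use the partition for $\epsilon=\sigma^2$. Both $d_\sigma$ and $d_{\sigma/2}$ are within $c\sigma$ of $\dot{\bar w}_J$ in $L^1(J)$; on the last part of $J$, of length at most $\sigma$, we use only their boundedness. Hence
\[
\|d_\sigma-d_{\sigma/2}\|_{L^1}\le c\sigma\log^\kappa(1/\sigma).
\]
Since $d_\sigma\to\dot w$ in $L^1$, summing over $\sigma,\sigma/2,\dots$ gives $\|\dot w-\dot{\bar w}_J\|_{L^1(J)}\le c\sigma^{1/2}$.
\end{proof}

\section{Appendix 2: Two facts about regular extremals}
Both facts are known in closely related settings \cite{Hager79,Bonnans,BH}. The first proof uses Hager's compatible pairs.

\begin{lemma}\label{lip}
Under {\rm(R1)--(R2)}, $u^*$ and $\mu$ are Lipschitz.
\end{lemma}

\begin{proof}
In the coordinates of Section~\ref{regNF}, it suffices to treat $v$. Let brackets denote increments between nearby times $s<t$ in $(0,1)$. By (C1),
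\[
\alpha|[v]|^2\le\sum_j[p_{jq_j}][v_j]+c(t-s)|[v]| .
\]
Terms of order zero are nonpositive by complementarity. If $q_j\ge2$, then $p_{jq_j}$ is Lipschitz. If $q_j=1$, then $p_{j1}$ is continuous, and $[p_{j1}]=O(t-s)$ when the constraint is inactive on $(s,t)$. When it is active at both times, $[v_j]=0$. So $|[v]|\le c(t-s)$ whenever every first-order constraint is in one of these two cases.

Now use induction on the number of first-order constraints that are active somewhere in a given open interval. The bound holds between any two times at which all of them are active. Away from the relatively closed set of such times, it holds locally by induction, with the same constant. By continuity it holds up to the ends of each complementary interval. Joining two arbitrary times through the first and last points of this set between them proves the bound in general.
\end{proof}

\begin{lemma}\label{slater}
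Suppose that {\rm(R1)} holds and that the constraints with $q_j\ge1$ are inactive at $0$. Then there are $c_2>0$ and a function $\check u$ of bounded variation, with linearized state $\check x$, such that $g_j+\nabla g_j\cdot(\check x,\check u)\le-c_2$ on $(0,1]$ for all $j$.
\end{lemma}

\begin{proof}
Divide $[0,1]$ into finitely many closed intervals $[s,s']$ on each of which the gradients $\nabla_ug_j^{(q_j)}$ of the constraints active somewhere in it are independent. The $q_j$th derivative of $\check y_j=\nabla g_j\cdot(\check x,\check u)$ is $\nabla g_j^{(q_j)}\cdot(\check x,\check u)$. Proceeding from left to right, we use affine feedback to make this derivative equal to $-R$ on $(s,s']$ for those $j$.

If $q_j=0$, then $\check y_j=-R$. If $q_j\ge1$, then $\check y_j$ is a fixed polynomial minus $R(t-s)^{q_j}/q_j!$. At $s$, either the constraint is inactive or $\check y_j(s)<0$ by the previous step. For large $R$, it follows that $\check y_j<0$ at every active time. Multiplying $(\check x,\check u)$ by a small positive number and using compactness gives the result. The replacement of $g_j$ in Section~\ref{regular} preserves $\check y_j$ at the active times, so the conclusion also holds after that replacement.
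\end{proof}

\end{document}
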